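\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{a4wide}
\usepackage{nicefrac}

\newcommand{\half}{\nicefrac{1}{2}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\nn}{{-}{-}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Dynamic Turn for Finite Matrices\\ with Conjunction and Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
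\noindent Ongaratto and van Ditmarsch showed that the action model and update model extensions of the three-valued paraconsistent logic LFI1 are strongly complete, compact and decidable over K, KB4 and S5 frames. We generalize their theorem to every class of frames and to every finite lattice-ordered matrix with conjunction and negation whose designated values form a filter omitting the negation of the top. No implication, congruence connective or truth constant is assumed. Any axiomatization of the classical modal logic of the class yields, with finitely many further schemata, a complete Hilbert calculus. It is strongly complete exactly when classical consequence over the class is compact, and the logic is decidable exactly when the classical logic is. One rule of the calculus uses a public announcement to let fresh atoms name the truth values. This rule cannot be dropped: for a seven-valued Logic of Formal Inconsistency with a congruence connective, and at least two agents, reduction axioms and static axioms of bounded modal depth are incomplete under the usual rules over K, KB4 and S5. Over these three classes, decidability also extends to matrices on infinite complete lattices with a decidable first-order theory.
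\end{abstract}

\section{Introduction}

Which logics can take the dynamic turn? An agent who receives conflicting reports needs a truth value for conflict. If reports can also be missing, or can differ in quality, she needs more values. In each case it is clear what an update should do: it keeps the states where the new information is acceptable. It is much less clear how to reason about updates in the agent's own language, which may be unable to say that two formulas have the same value, or which value a formula has.

Classical dynamic epistemic logic is axiomatized by reduction to a static logic, for public announcements \cite{plaza}, action models \cite{bms}, and factual change \cite{vdk}. Many-valued versions have mostly been developed one base logic at a time. Examples are the Logic of Paradox LP \cite{girard}, four-valued and bilattice logics \cite{santos,bakhtiari}, and finite-valued \L ukasiewicz logics \cite{cabrer}. Our starting point is the work of Ongaratto and van Ditmarsch \cite{ovd}. They prove that AMLFI1 and UMLFI1, the action model and update model extensions of LFI1, are sound, strongly complete, compact and decidable over K, KB4 and S5 frames. As in \cite{santos}, their reduction axioms use a congruence connective, which expresses equality of truth values. They observe that LP and K$_3$ have no such connective, they set aside classes of frames that are not closed under updates, and they propose many-valued logics in general as future work.

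General results do exist for static many-valued modal logic. Thomason \cite{thomason} translated finite-valued into two-valued modal formulas; see also \cite{bcn}. Hilbert calculi are known for finite residuated lattices with truth constants \cite{begr}, and for semi-primal algebras, where every value has a definable characteristic function \cite{kpt}. Karniel and Kaminski \cite{km} allow arbitrary connectives on a finite chain and put the truth values into the labels of a sequent calculus. Hansen and Poiger \cite{hp} obtain strong completeness by reduction for many-valued logics of programs and games, given a one-step complete static calculus. Their operations keep the set of states fixed. We are not aware of an unlabelled calculus for update models over an arbitrary finite matrix.

\paragraph*{Our contributions.}
We keep the semantics of \cite{ovd}. We replace LFI1 by any finite matrix with conjunction and negation in the sense of Definition~\ref{def:matrix}, and the three classes of frames by any class $\C$. From axioms for the classical modal logic of $\C$ we obtain a sound and complete calculus with finitely many additional schemata (Theorems~\ref{thm:sound} and~\ref{thm:complete}). Compactness and decidability hold if and only if they hold classically, and strong completeness is equivalent to compactness (Theorem~\ref{thm:transfer}).

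The reason is that updates supply what the matrix lacks. A two-point action model defines a detachable implication. A public announcement then makes a tuple of fresh atoms behave like a list of truth constants at every modal depth. Once these tools are in place, we use known ideas: the $J$-operators of Rosser and Turquette \cite{rt}, a translation in the style of Thomason, and a fresh-variable rule in the style of Gabbay \cite{gabbay}.

The fresh-variable rule is unnecessary for LFI1 (Proposition~\ref{prop:noname}). In general, however, a congruence connective does not suffice. We give a seven-valued Logic of Formal Inconsistency that has such a connective, but has no complete calculus of the form used in \cite{ovd} when there are at least two agents (Theorem~\ref{thm:seven}). Finally, over K, KB4 and S5 we prove decidability for every matrix with a decidable first-order theory, whether finite or infinite (Theorem~\ref{thm:infinite}).

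\paragraph*{Overview of the paper.}
Section~\ref{sec:matrices} introduces matrices and their modal extensions. Section~\ref{sec:update} adds update models and proves the reduction lemma. Section~\ref{sec:calculus} contains the calculus and the main theorems. Section~\ref{sec:seven} treats the seven-valued logic, and Section~\ref{sec:infinite} treats infinite matrices.

\section{Matrices and their modal extensions}\label{sec:matrices}

\subsection{Preliminaries}

Fix a countably infinite set $P$ of atoms and a finite non-empty set $N$ of agents.

\begin{definition}[Matrix]\label{def:matrix}
A \emph{matrix} is a pair $\M=(A,D)$ such that:
\begin{enumerate}
\item $A$ is an algebra in a finite signature $\Sigma$ containing a binary $\land$ and a unary $\neg$;
\item $\land$ is the meet of a complete lattice order $\leq$ on $A$, with top element $1$;
\item the set $D$ of \emph{designated} values is a filter of this lattice, and $\neg 1\notin D$.
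\end{enumerate}
An \emph{automorphism} of $\M$ is an automorphism of $A$ that maps $D$ onto $D$.
\end{definition}

The lattice need not be distributive, and the remaining connectives are arbitrary.

\subsection{Modal extensions}

\begin{definition}[Model]
A \emph{frame} is a non-empty set $W$ with a binary relation $\sim_i$ for each $i\in N$. A \emph{model} adds a value $\vartheta_w(p)\in A$ for all $w\in W$ and $p\in P$. Connectives are evaluated in $A$, and
\[
\vartheta_w(K_i\alpha)=\inf\{\vartheta_v(\alpha): w\sim_i v\}.
\]
For a class $\C$ of frames, $\Gamma\vDash_\C\alpha$ means that, in every model on a frame in $\C$, each world that designates all members of $\Gamma$ designates $\alpha$. The formula $\alpha$ is \emph{valid over} $\C$ if $\emptyset\vDash_\C\alpha$.
\end{definition}

If $\M$ is finite, then $K_i\alpha$ is designated at $w$ iff $\alpha$ is designated at all $i$-successors of $w$. We write K, KB4 and S5 for the classes of frames whose relations are, respectively, arbitrary, symmetric and transitive, and equivalence relations.

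\begin{definition}[Classical modal logic]\label{def:classical}
\emph{Classical formulas} are built from countably many variables by falsum $\f$, implication $\supset$, conjunction $\land$ and the boxes $K_i$. They have the usual two-valued semantics, and $\vDash^2_\C$ is their local consequence relation over $\C$. We abbreviate
\[
{-}\phi:=\phi\supset\f,\qquad
\phi\sqcup\psi:=(\phi\supset\psi)\supset\psi,\qquad
\phi\leftrightarrow\psi:=(\phi\supset\psi)\land(\psi\supset\phi).
\]
In classical formulas, an empty disjunction is $\f$ and an empty conjunction is ${-}\f$. A set $\Lambda$ \emph{axiomatizes} $\C$ if the least normal modal logic containing $\Lambda$ consists of exactly the classical formulas valid over $\C$.
\end{definition}

Every class is axiomatized by some set, for instance by the set of all its validities.

\subsection{Example}

\begin{example}
The logics LP, K$_3$ and LFI1 are given by matrices on the chain $0<\half<1$. Further examples are the Belnap--Dunn logic and its expansions, and every non-trivial finite De Morgan, Heyting or MV-algebra with a proper filter. The standard \L ukasiewicz, G\"odel and product algebras on $[0,1]$, with $D=\{1\}$ or $D=[\half,1]$, are infinite matrices.
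\end{example}

\section{Update model logic over a matrix}\label{sec:update}

\subsection{Syntax and semantics}

Fix a decidable class $\U$ of finite frames that contains the frames with one and with two points in which all relations are total. In \cite{ovd}, $\U$ consists of the finite members of $\C$. We assume no connection between the two classes.

\begin{definition}[Language and updates]
Formulas are built from atoms by the connectives in $\Sigma$, the operators $K_i$, and operators $[U,e]$. Here $U$ is an \emph{update model} and $e$ is one of its points. An update model is a frame in $\U$ with formulas $\pre(e)$ and $\post(e)(p)$ for each point $e$ and atom $p$, where $\post(e)(p)=p$ for all but finitely many $p$. It is an \emph{action model} if $\post(e)(p)=p$ always holds.

The update of a model by $U$ has as worlds the pairs $(w,e)$ with $\vartheta_w(\pre(e))\in D$. Its relations are defined componentwise, and $\vartheta'_{(w,e)}(p)=\vartheta_w(\post(e)(p))$. As in \cite{ovd},
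\[
\vartheta_w([U,e]\alpha)=
\begin{cases}
\vartheta'_{(w,e)}(\alpha)&\text{if }\vartheta_w(\pre(e))\in D,\\
1&\text{otherwise.}
\end{cases}
\]
The \emph{announcement} $[\beta]$ is given by the action model with one point, reflexive for all agents, whose precondition is $\beta$.
\end{definition}

The definition of $\vDash_\C$ now applies to all formulas. Only the initial model must be based on a frame in $\C$. Except for Remark~\ref{rem:post}, everything below holds equally for the language that has only action models.

\begin{lemma}[Definable implication]\label{lem:imp}
For all $\alpha,\beta$ there is a formula $\alpha\supset\beta$ whose value, at any world of any model, is that of $\beta$ if $\alpha$ is designated, and is $1$ otherwise.
\end{lemma}

\begin{proof}
The formula $[p]p$ is always designated. Let $U$ be the action model with two points $e,e'$, total relations, $\pre(e)=\alpha$ and $\pre(e')=[p]p$. Put $\alpha\supset\beta:=[U,e]\beta$.

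Every world $w$ survives as $(w,e')$. So the projection from the updated model to the original one is a bounded morphism that preserves the values of atoms. Such maps preserve the values of all formulas, by induction on formulas. In the case of an update, note that such a map induces one between the two updated models. Hence $\beta$ has the same value at $(w,e)$ as at $w$ whenever $(w,e)$ exists.
\end{proof}

If a point $e$ of some frame in $\U$ has no $i$-successor, then a formula $[U,e]K_ip$ on that frame has constant value $1$. Let $\Sigma^+$ be $\Sigma\cup\{\supset,1\}$ in this case, and $\Sigma\cup\{\supset\}$ otherwise. From now on we treat the added connectives as primitive. Replacing them by their definitions turns the calculus below into a calculus for the original language.

A formula is \emph{static} if it is built from atoms by $\Sigma^+$ and the $K_i$, and \emph{propositional} if it is built by $\Sigma^+$ alone. With respect to designation, $\supset$ and $\land$ behave as classical implication and conjunction.

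\subsection{Reduction}

\begin{definition}[Reduction pairs]
The \emph{reduction pairs} $\lambda\rightsquigarrow\rho$ are the following, for $g\in\Sigma^+$:
\begin{align*}
[U,e]p&\rightsquigarrow \pre(e)\supset\post(e)(p),\\
[U,e]g(\alpha_1,\dots,\alpha_k)&\rightsquigarrow \pre(e)\supset g([U,e]\alpha_1,\dots,[U,e]\alpha_k),\\
[U,e]K_i\alpha&\rightsquigarrow \pre(e)\supset\textstyle\bigwedge_{e\sim_i e'}K_i[U,e']\alpha .
\end{align*}
If the last conjunction is empty, it is the constant $1$. A \emph{reduction step} leads from $\chi(\lambda)$ to $\chi(\rho)$, where $\chi$ is a formula with one hole. The hole may lie inside a precondition or a postcondition.
\end{definition}

\begin{lemma}[Reduction]\label{lem:red}
Reduction steps preserve values at all worlds of all models. From any formula $\alpha$ one can compute a static formula $r(\alpha)$ by finitely many reduction steps.
\end{lemma}

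\begin{proof}
If $\pre(e)$ is not designated at $w$, both members of a pair have value $1$ there. Suppose it is designated. The first two pairs agree by definition. In the third, the left side is the infimum of $\vartheta'_{(v,e')}(\alpha)$ over the existing pairs $(v,e')$ with $w\sim_i v$ and $e\sim_i e'$. The right side is the same infimum, with an additional term $1$ for each pair that does not exist. Equality of values in all models passes to contexts by induction, since preconditions and postconditions with equal values produce the same update.

If $\beta$ and all formulas in $U$ are static, then $[U,e]\beta$ reduces to a static formula, by induction on $\beta$ for all $e$ at once. Applying this to an innermost update operator of $\alpha$ lowers the number of occurrences of update operators. We repeat until none is left.
\end{proof}

\subsection{Example}

\begin{example}
The connective $\supset$ cannot be omitted from Lemma~\ref{lem:red}. Take LP and a single reflexive world, where $K_i\alpha$ has the value of $\alpha$. Changing an atom from $0$ to $\half$ either preserves the value of a formula in $\neg,\land,K_i$ or changes it to $\half$. But if $q$ has value $0$, then changing $p$ from $0$ to $\half$ changes $[p]q$ from $1$ to $0$. So announcements increase the expressive power of epistemic LP.
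\end{example}

\section{The calculus for a finite matrix}\label{sec:calculus}

In this section $\M$ is finite, $\C$ is any class of frames, and $\Lambda$ axiomatizes $\C$.

\subsection{Names for truth values}

Call $a,b\in A$ \emph{indiscernible} if $t(a,\bar c)\in D\Leftrightarrow t(b,\bar c)\in D$ for every propositional formula $t(x,\bar y)$ and all values $\bar c$. This relation, known as the Leibniz congruence, is a congruence for $\Sigma^+$, and $D$ is a union of its classes. The quotient is again a matrix. The quotient map preserves the connectives and $1$, and it preserves and reflects designation. As $A$ is finite, it also preserves all infima. It therefore commutes with the evaluation of all formulas, so the quotient has the same relation $\vDash_\C$. We may thus assume that \emph{indiscernible values are equal}.

Let $\bar z=(z_a)_{a\in A}$ be a tuple of distinct atoms. Its intended value is the tuple $\iota=(a)_{a\in A}$. For an automorphism $\sigma$, write $\sigma\iota=(\sigma a)_{a\in A}$. We put
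\[
\f:=\neg z_1
\]
and use the abbreviations of Definition~\ref{def:classical} with this $\f$. Where $\f$ is undesignated, ${-}$ acts as classical negation with respect to designation. Where $\f$ is designated, so is every formula ${-}\alpha$. An \emph{instance} of a classical formula is obtained by reading $\f$ in this way and substituting arbitrary formulas for the variables.

\begin{lemma}\label{lem:names}
There are propositional formulas $\nu(\bar z)$ and $J_a(x,\bar z)$, for $a\in A$, such that for all values $b,\bar c$:
\begin{enumerate}
\item if $\neg c_1\in D$, then $\nu(\bar c)$ and $J_a(b,\bar c)$ are designated;
\item if $\neg c_1\notin D$, then $\nu(\bar c)\in D$ iff $\bar c=\sigma\iota$ for some automorphism $\sigma$;
\item for every automorphism $\sigma$, $J_a(b,\sigma\iota)\in D$ iff $b=\sigma a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\bar c$ and $\iota$ designate the same propositional formulas in $\bar z$. We show that $\sigma:a\mapsto c_a$ is an automorphism. If $t(\bar c)=t'(\bar c)$, then for every $s(x,\bar z)$,
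\[
s(t(\iota),\iota)\in D\iff s(t(\bar c),\bar c)\in D\iff s(t'(\bar c),\bar c)\in D\iff s(t'(\iota),\iota)\in D .
\]
Since $\iota$ lists all values, $t(\iota)$ and $t'(\iota)$ are indiscernible, hence equal. Taking $t=z_a$ and $t'=z_b$ shows that $\sigma$ is injective, hence bijective. For a connective $g$, choose $b$ with $g(\sigma a_1,\dots,\sigma a_k)=\sigma b$. Taking $t=g(z_{a_1},\dots,z_{a_k})$ and $t'=z_b$ gives $g(a_1,\dots,a_k)=b$. So $\sigma$ is a homomorphism. The formula $z_a$ shows that $a\in D$ iff $\sigma a\in D$.

Consequently, for each of the finitely many tuples $\bar c$ not of the form $\sigma\iota$, some $t(\bar z)$ is designated at exactly one of $\bar c$ and $\iota$. Take $\nn t$ if $t$ is designated at $\iota$, and ${-}t$ otherwise. Let $\nu$ be the conjunction of the formulas taken.

Similarly, for each $b\neq a$ some $t(x,\bar z)$ is designated at exactly one of $(a,\iota)$ and $(b,\iota)$. Take $\nn t$ if $t$ is designated at $(a,\iota)$, and ${-}t$ otherwise. Let $J_a$ be the conjunction of these formulas.

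Item 1 holds because all conjuncts begin with ${-}$. Items 2 and 3 follow from the construction, because $\neg1\notin D$ and automorphisms preserve and reflect the designation of propositional formulas.
\end{proof}

We write $J_a\alpha$ for $J_a(\alpha,\bar z)$, and define
\begin{gather*}
G_a\alpha:=\bigsqcup_{b\geq a}J_b\alpha,\qquad
\mu:=\nu\land\bigwedge_{i\in N}\Bigl(K_i\nu\land\bigwedge_{a\in A}G_aK_iz_a\Bigr),\\
\mu_0:=\mu,\qquad \mu_{n+1}:=\mu\land\bigwedge_{i\in N}K_i\mu_n .
\end{gather*}
Where $\bar z$ has value $\sigma\iota$, the formula $G_a\alpha$ is designated iff the value of $\alpha$ is at least $\sigma a$. Call a world \emph{named} if it designates $\mu$ and does not designate $\f$. Formulas can fix the value of $\bar z$ only up to an automorphism. The next lemma shows that $\mu$ forces the automorphism to be the same at a world and at its successors.

\begin{lemma}\label{lem:rigid}
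The following hold in every model.
\begin{enumerate}
\item If $\bar z$ has value $\iota$ at every world, then every world is named.
\item If $w$ is named, there is an automorphism $\sigma$ such that $\bar z$ has value $\sigma\iota$ at $w$ and at all successors of $w$.
\item If $w$ designates $\mu_n$ but not $\f$, then every world reachable from $w$ in at most $n$ steps is named.
\item Every world designates $[\mu]\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} Every world designates $\nu$ and gives $K_iz_a$ a value at least $a$. The value of $\f$ is $\neg1\notin D$.

\textbf{(2)} By Lemma~\ref{lem:names}, $\bar z$ has some value $\sigma\iota$ at $w$, and $\vartheta_w(K_iz_a)\geq\sigma a$ for all $a$. Let $w\sim_i v$. Then $\vartheta_v(z_a)\geq\sigma a$ for all $a$. In particular $\vartheta_v(z_1)=1$, so $v$ does not designate $\f$. Since $v$ designates $\nu$, the value of $\bar z$ at $v$ is $\sigma'\iota$ for an automorphism $\sigma'$. Now $\sigma'\sigma^{-1}(b)\geq b$ for all $b$. A permutation of a finite partial order with this property is the identity, as one sees by following its cycles. Thus $\sigma'=\sigma$.

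\textbf{(3)} Every such world designates $\mu$. By (2) and induction along a path, none designates $\f$.

\textbf{(4)} We may assume that $w$ designates $\mu$. Deleting worlds leaves the values of $\bar z$ and $\nu$ unchanged and can only raise those of $K_i\nu$ and $K_iz_a$. If $w$ designates $\f$, the formulas $G_aK_iz_a$ remain designated by Lemma~\ref{lem:names}.1. Otherwise $\bar z$ has a value $\sigma\iota$ at $w$, and these formulas say that $K_iz_a$ has value at least $\sigma a$. This remains true.
\end{proof}

\begin{definition}[The calculus $\HH(\M,\Lambda)$]
Let $\bar z$ range over tuples of distinct atoms, and write $\lceil\phi\rceil$ for $\mu\supset\nn\phi$. The axioms and rules are:
\[
\begin{array}{ll}
\mathrm{PC} & \alpha\supset(\beta\supset\alpha),\quad (\alpha\supset(\beta\supset\gamma))\supset((\alpha\supset\beta)\supset(\alpha\supset\gamma)),\quad ((\alpha\supset\beta)\supset\alpha)\supset\alpha,\\
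& \alpha\supset(\beta\supset(\alpha\land\beta)),\quad(\alpha\land\beta)\supset\alpha,\quad(\alpha\land\beta)\supset\beta\\[2pt]
\mathrm{K} & K_i(\alpha\supset\beta)\supset(K_i\alpha\supset K_i\beta)\\[2pt]
\mathrm{Red} & \chi(\lambda)\leftrightarrow\chi(\rho),\quad\text{for a reduction pair }\lambda\rightsquigarrow\rho\\[2pt]
\mathrm{V1} & \lceil(\bigsqcup_{a}J_a\alpha)\land\bigwedge_{a\neq b}{-}(J_a\alpha\land J_b\alpha)\rceil\\[2pt]
\mathrm{V2} & \lceil(\bigwedge_{j\leq k}J_{a_j}\alpha_j)\supset J_{g(a_1,\dots,a_k)}\,g(\alpha_1,\dots,\alpha_k)\rceil,\quad\text{for }g\in\Sigma^+\\[2pt]
\mathrm{V3} & \lceil\alpha\leftrightarrow\bigsqcup_{a\in D}J_a\alpha\rceil\\[2pt]
\mathrm{V4} & \lceil G_aK_i\alpha\leftrightarrow K_iG_a\alpha\rceil\\[2pt]
\mathrm{V5} & \lceil K_i\nn\alpha\supset K_i\alpha\rceil\\[2pt]
\mathrm{Fr} & \mu_d\supset\nn\phi,\quad\text{for an instance $\phi$ of a member of $\Lambda$ that has modal depth $d$}\\[2pt]
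\mathrm{Succ} & [\mu]\mu\\[2pt]
\mathrm{MP} & \alpha,\ \alpha\supset\beta\ \Rightarrow\ \beta\\[2pt]
\mathrm{Nec} & \alpha\ \Rightarrow\ K_i\alpha\\[2pt]
\mathrm{Name} & [\mu]\beta,\ \beta\supset\nn\alpha\ \Rightarrow\ \alpha,\quad\text{if no atom of $\bar z$ occurs in $\alpha$.}
\end{array}
\]
For a constant $g$, the antecedent in V2 is omitted. We write $\Gamma\vdash\alpha$ if $\alpha$ follows by MP from members of $\Gamma$ and theorems.
\end{definition}

Apart from Fr there are finitely many schemata. It is well known that PC and MP yield all instances of classical tautologies in $\supset$ and $\land$. The rule Name allows us to discharge any assumption that is guaranteed by announcing that $\bar z$ names the truth values.

\subsection{Soundness and completeness}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Gamma\vdash\alpha$ in $\HH(\M,\Lambda)$, then $\Gamma\vDash_\C\alpha$.
\end{theorem}

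\begin{proof}
MP preserves designation at each world, so it suffices to show that theorems are valid.

\textbf{PC, K, MP, Nec.} With respect to designation, $\supset$, $\land$ and $K_i$ behave classically.

\textbf{Red, Succ.} These are Lemmas~\ref{lem:red} and~\ref{lem:rigid}.4.

\textbf{V1--V5.} A formula $\lceil\phi\rceil$ can fail only at a named world that does not designate $\phi$. So let $w$ be named, with $\sigma$ as in Lemma~\ref{lem:rigid}.2. At $w$ and at its successors, $\f$ is undesignated, and $J_a\alpha$ is designated iff $\alpha$ has value $\sigma a$. This gives V1, V2, V3 and V5. In V4, each side is designated at $w$ iff $\vartheta_v(\alpha)\geq\sigma a$ for all $v$ with $w\sim_i v$.

\textbf{Fr.} Suppose $w$ designates $\mu_d$ but not $\f$. By Lemma~\ref{lem:rigid}.3, $\f$ is undesignated within $d$ steps of $w$. Make each classical variable true exactly where the formula substituted for it is designated. Then $\phi$ is designated at $w$ iff the corresponding member of $\Lambda$ is true at $w$. It is true, because the frame is in $\C$.

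\textbf{Name.} Suppose both premises are valid, and take a model on a frame in $\C$. Give $\bar z$ the value $\iota$ everywhere. This does not affect the values of $\alpha$. Every world is now named, so announcing $\mu$ produces an isomorphic model. By the first premise, $\beta$ is designated everywhere. By the second, so is $\nn\alpha$. As $\f$ is nowhere designated, $\alpha$ is designated everywhere.
\end{proof}

For completeness we translate static formulas into classical ones, and show that the calculus can follow the translation under the assumptions $\mu_n$.

\begin{definition}[Translation]
List $A$ as $a_1,\dots,a_m$, and take a classical variable $p_a$ for each $p\in P$ and $a\in A$. For static $\beta$ and $a\in A$, define a classical formula $\beta^a$ as follows, where $\beta^{\geq a}:=\bigsqcup_{b\geq a}\beta^b$:
\begin{gather*}
p^{a_j}:=p_{a_j}\land\bigwedge_{k<j}{-}p_{a_k}\quad(j<m),\qquad
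p^{a_m}:=\bigwedge_{k<m}{-}p_{a_k},\\
g(\beta_1,\dots,\beta_k)^a:=\bigsqcup_{g(b_1,\dots,b_k)=a}\ \bigwedge_{j\leq k}\beta_j^{b_j},\qquad
(K_i\beta)^a:=K_i(\beta^{\geq a})\land\bigwedge_{b\nleq a}{-}K_i(\beta^{\geq b}).
\end{gather*}
Put $\beta^D:=\bigsqcup_{a\in D}\beta^a$.
\end{definition}

\begin{lemma}\label{lem:trans}
For all $\Gamma$ and $\alpha$, we have $\Gamma\vDash_\C\alpha$ iff $\{r(\gamma)^D:\gamma\in\Gamma\}\vDash^2_\C r(\alpha)^D$.
\end{lemma}

\begin{proof}
At each world of a classical model exactly one of the formulas $p^a$ is true. Giving $p$ that value $a$ defines an $\M$-valued model on the same frame, and every $\M$-valued model arises in this way. By induction on static $\beta$, the formula $\beta^a$ is true exactly where $\beta$ has value $a$. For $K_i$ we use two facts: an infimum is at least $a$ iff all its terms are, and
\begin{equation}\label{eq:value}
c=a\quad\text{iff}\quad c\geq a\ \text{ and }\ c\ngeq b\text{ for all }b\nleq a .
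\end{equation}
The claim now follows from Lemma~\ref{lem:red}.
\end{proof}

Fix $\bar z$, and let $T$ be the set of formulas $\phi$ such that $\vdash\mu_n\supset\nn\phi$ for some $n$.

\begin{lemma}\label{lem:T}
The set $T$ is closed under MP and Nec. It contains every instance of every classical formula valid over $\C$, and every static formula valid over $\C$.
\end{lemma}

\begin{proof}
By K and Nec, $\vdash\beta\supset\gamma$ implies $\vdash K_i\beta\supset K_i\gamma$. By induction on $n$, this gives $\vdash\mu_{n+1}\supset\mu_n$. So any two members of $T$ have a common witness $n$, and closure under MP follows by PC.

If $\vdash\mu_n\supset\nn\phi$, then $\vdash K_i\mu_n\supset K_i\nn\phi$. With V5 and PC we get $\vdash\mu_{n+1}\supset\nn K_i\phi$. Thus $T$ is closed under Nec.

If $\phi$ is a classical tautology, then $\nn\phi$ is a tautology even when $\f$ is read as a variable. So all instances of $\phi$ are in $T$, by PC. Instances of K are in $T$ because all theorems are, and instances of members of $\Lambda$ are in $T$ by Fr. Every classical validity is derivable by MP and Nec from substitution instances of tautologies, K and $\Lambda$. Hence its instances are in $T$.

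For classical $\phi$, let $\phi^*$ be the instance that replaces each $p_a$ by $J_ap$. We claim that, for all static $\beta$ and all $a$,
\begin{equation}\label{eq:claim}
J_a\beta\leftrightarrow(\beta^a)^*\ \in\ T .
\end{equation}
The formulas inside $\lceil\cdot\rceil$ in V1--V4 belong to $T$, and we have shown that classical modal reasoning is available in $T$. We argue by induction on $\beta$.

\textbf{Atoms.} By V1, exactly one of the $J_ap$ holds. Under this condition $(p^a)^*$ is equivalent to $J_ap$.

\textbf{Connectives.} By V1, exactly one conjunction $\bigwedge_jJ_{b_j}\beta_j$ holds. By V2 it implies $J_{g(\bar b)}g(\bar\beta)$, and by V1 this excludes $J_ag(\bar\beta)$ for $a\neq g(\bar b)$. So $J_ag(\bar\beta)$ is equivalent to the disjunction of the conjunctions with $g(\bar b)=a$. Now apply the induction hypothesis.

\textbf{Modalities.} The induction hypothesis gives $G_b\beta\leftrightarrow(\beta^{\geq b})^*\in T$ for all $b$. By Nec, K and V4, we get $G_bK_i\beta\leftrightarrow K_i(\beta^{\geq b})^*\in T$. By V1 and \eqref{eq:value}, $J_aK_i\beta$ is equivalent in $T$ to $G_aK_i\beta\land\bigwedge_{b\nleq a}{-}G_bK_i\beta$. This proves \eqref{eq:claim}.

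Finally, let $\beta$ be static and valid. By Lemma~\ref{lem:trans}, $\beta^D$ is classically valid, so $(\beta^D)^*\in T$. By \eqref{eq:claim} and V3, $\beta\in T$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\M$ be a finite matrix and let $\Lambda$ axiomatize $\C$. Every formula valid over $\C$ is a theorem of $\HH(\M,\Lambda)$.
\end{theorem}

\begin{proof}
We first show that $\vdash[\mu]\mu_n$ for all $n$. Consider the set of formulas $\beta$ with $\vdash[\mu]\beta$. It contains $\mu$, by Succ. If it contains $\beta$ and $\gamma$, then $\vdash\mu\supset([\mu]\beta\land[\mu]\gamma)$ by PC, and $\vdash\mu\supset K_i[\mu]\beta$ by Nec and PC. By Red, it then contains $\beta\land\gamma$ and $K_i\beta$. So it contains every $\mu_n$.

Let $\alpha$ be valid. Then $r(\alpha)$ is static and valid. Choose $\bar z$ not occurring in $r(\alpha)$. By Lemma~\ref{lem:T}, $\vdash\mu_n\supset\nn r(\alpha)$ for some $n$. The rule Name, with $\beta=\mu_n$, gives $\vdash r(\alpha)$. Retracing the reduction steps with Red gives $\vdash\alpha$.
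\end{proof}

Call a finite matrix \emph{separated} if, for any two distinct values, some propositional formula in one variable is designated at exactly one of them.

\begin{proposition}\label{prop:noname}
Suppose that $\M$ is separated and that some propositional formula $\bot$ is never designated. Let $\bar z$ be empty, $\f:=\bot$ and $\mu:=\f\supset\f$, and build the $J_a$ from the separating formulas as in Lemma~\ref{lem:names}. Replace Succ and Name by the axiom $\f\supset\alpha$. The resulting calculus, whose only rules are MP and Nec, is sound and complete over $\C$.
\end{proposition}

\begin{proof}
At every world $\f$ is undesignated, and $J_a\alpha$ is designated iff $\alpha$ has value $a$. So the soundness proof applies with $\sigma$ the identity. The proof of Lemma~\ref{lem:T} uses neither Succ nor Name. For valid $\alpha$, it gives $\vdash\mu_n\supset\nn r(\alpha)$. Now $\mu_n$ is a theorem by PC and Nec, and $\nn\beta\supset\beta$ follows from $\f\supset\beta$ by PC. Hence $\vdash r(\alpha)$, and $\vdash\alpha$ by Red.
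\end{proof}

This applies to LFI1, where $x$ and $\neg x$ separate the values and $\bot$ is definable.

\begin{remark}\label{rem:post}
Factual change can take over the role of the freshness condition. Let $q$ be an atom outside $\bar z$. Let $[Z]$ be given by one reflexive point with precondition $q\supset q$ that assigns $q$ to every $z_a$. The value of $[Z]\alpha$ never depends on $\bar z$. So the rule
\[
[\mu]\beta,\ \beta\supset\nn[Z]\alpha\ \Rightarrow\ [Z]\alpha
\]
is sound for \emph{all} $\alpha$ and $\beta$. Add the value-preserving reduction pair $((q\supset q)\supset\gamma)\rightsquigarrow\gamma$. Then $[Z]\alpha$ reduces to $\alpha$ whenever $\alpha$ is static and free of $\bar z$. The new rule can therefore replace Name in the proof of Theorem~\ref{thm:complete}.
\end{remark}

\subsection{Compactness, decidability, and strong completeness}

A consequence relation is \emph{compact} if every consequence of a set follows from a finite subset. The calculus is \emph{strongly complete} if $\Gamma\vDash_\C\alpha$ always implies $\Gamma\vdash\alpha$.

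\begin{theorem}[Transfer]\label{thm:transfer}
Let $\M$ be a finite matrix and let $\Lambda$ axiomatize $\C$. The following are equivalent:
\begin{enumerate}
\item $\HH(\M,\Lambda)$ is strongly complete over $\C$;
\item $\vDash_\C$ is compact;
\item $\vDash^2_\C$ is compact.
\end{enumerate}
Moreover, the validity problems of $\vDash_\C$ and $\vDash^2_\C$ are many-one reducible to each other. In particular, one is decidable iff the other is.
\end{theorem}

\begin{proof}
Derivations are finite and the calculus is sound, so 1 implies 2. Assume 2, and let $\Gamma\vDash_\C\alpha$. Then $\gamma_1\supset(\dots\supset(\gamma_k\supset\alpha))$ is valid for some $\gamma_1,\dots,\gamma_k\in\Gamma$. It is a theorem by Theorem~\ref{thm:complete}, so $\Gamma\vdash\alpha$. Thus 2 implies 1. Lemma~\ref{lem:trans} shows that 3 implies 2, and gives the reduction $\alpha\mapsto r(\alpha)^D$.

For the converses, map the classical variables injectively and computably to atoms outside $\bar z$. Let $\phi^\dagger$ be the resulting instance of $\phi$. We claim that, for classical $\Delta$ and $\phi$,
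\begin{equation}\label{eq:back}
\Delta\vDash^2_\C\phi\quad\text{iff}\quad\{\mu_n:n\geq0\}\cup\{\delta^\dagger:\delta\in\Delta\}\vDash_\C\nn\phi^\dagger .
\end{equation}
A world refuting the right side designates every $\mu_n$ and $\delta^\dagger$, and neither $\f$ nor $\phi^\dagger$. By Lemma~\ref{lem:rigid}.3, $\f$ is undesignated at every world reachable from it. Reading designation as truth gives a classical countermodel on the same frame. Conversely, given a classical countermodel, assign $1$ to true atoms, $\neg1$ to false atoms, and $\iota$ to $\bar z$. By Lemma~\ref{lem:rigid}.1 this refutes the right side.

By \eqref{eq:back}, 2 implies 3. The same two constructions show that a classical formula $\phi$ of modal depth $d$ is valid iff $\mu_d\supset\nn\phi^\dagger$ is valid. This is the second reduction.
\end{proof}

The argument from 2 to 1 also applies to the calculus of Proposition~\ref{prop:noname}.

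\begin{corollary}\label{cor:main}
For every finite matrix, the action model logic and the update model logic over each of K, KB4, S5, KD, KD45 and S4 are compact and decidable. Each has a sound and strongly complete calculus with finitely many schemata.
\end{corollary}

\begin{proof}
The classical multi-agent logics of these classes are finitely axiomatized, canonical and decidable, by the standard canonical model and filtration arguments \cite{brv}. Apply Theorems~\ref{thm:sound} and~\ref{thm:transfer}.
\end{proof}

For LFI1 and the first three classes, these are the properties established in \cite{ovd}.

\subsection{Examples}

\begin{example}
Take the G\"odel chain $0<a<b<1$ with $D=\{1\}$. The submatrices $\{0,a,1\}$ and $\{0,b,1\}$ are isomorphic, so no propositional formula in one variable separates $a$ from $b$. Proposition~\ref{prop:noname} does not apply. At a named world, however, $z_b\rightarrow x$ separates them.
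\end{example}

\begin{example}
Serial frames are not closed under announcements, which is why they are set aside in \cite{ovd}. Over serial frames and LFI1, the formula $K_i\bot\supset\bot$ is valid. But $[p](K_i\bot\supset\bot)$ fails at a world that designates $p$ and has no $i$-successor designating $p$. So necessitation for announcements is unsound. Our calculus does not use it. Inside an update operator, Red only exchanges formulas whose values agree on \emph{all} frames. For the roles of replacement and necessitation in the classical case, see \cite{wangcao}.
\end{example}

\section{A congruence connective is not enough}\label{sec:seven}

The calculi of \cite{ovd} consist of finitely many static axiom schemata, reduction axioms $\lambda\equiv\rho$, MP, Nec, and replacement of equivalents:
\[
\mathrm{RE}\qquad \theta\equiv\gamma\ \Rightarrow\ \chi(\theta)\equiv\chi(\gamma).
\]
Here $\equiv$ is designated exactly when its two arguments have the same value. We show that this format fails for a close relative of LFI1.

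\begin{definition}
The matrix $\M_7$ has $D=\{\half,1\}$ and the following lattice order.
\begin{center}
\begin{tikzpicture}[yscale=0.8]
\node (z) at (0,0) {$0$};
\node (u) at (-1.6,1) {$u$};
\node (v) at (-0.2,1) {$u'$};
\node (b) at (-0.9,2) {$b$};
\node (c) at (1.2,1.5) {$c$};
\node (h) at (0,3) {$\half$};
\node (t) at (0,4.1) {$1$};
\draw (z)--(u)--(b)--(h)--(t);
\draw (z)--(v)--(b);
\draw (z)--(c)--(h);
\end{tikzpicture}
\end{center}
Its connectives are $\land$, $\lor$, $\neg$ and $\preceq$. The first two are meet and join. We put $\neg0=1$, $\neg1=0$, and $\neg x=\half$ otherwise. The value of $x\preceq y$ is $1$ if $x\leq y$, and $0$ otherwise.
\end{definition}

This matrix has the congruence connective $x\equiv y:=(x\preceq y)\land(y\preceq x)$. It defines $1$ as $x\preceq x$, and $x\supset y$ as $\neg(\neg x\preceq x)\lor y$. So its reduction axioms can be written in its own connectives. It is a Logic of Formal Inconsistency with $\bullet x:=(x\equiv\neg x)$. On $\{0,\half,1\}$, the operations $\land,\neg,\bullet$ are those of LFI1.

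\begin{theorem}\label{thm:seven}
Suppose there are at least two agents. Let $\C$ be K, KB4 or S5, and let $\U$ consist of its finite members. Let $X$ be any set of static formulas of bounded modal depth that are valid for $\M_7$ over $\C$. Then some valid static formula is not derivable from the substitution instances of $X$, the axioms Red and the reduction axioms $\lambda\equiv\rho$ by MP, Nec and RE.
\end{theorem}

The proof uses structures that agree with genuine models within a bounded distance of each world, but exchange $b$ and $c$ along a long path.

Let $\sigma$ be the automorphism of $\M_7$ that swaps $u$ and $u'$. Its fixed points form the subalgebra $B=\{0,b,c,\half,1\}$. Put $\pi(x)=x\land\sigma x$. Then $\pi$ maps into $B$ and is the identity on $B$. Let $\tau$ be the automorphism of $B$ that swaps $b$ and $c$. It preserves designation, but it does not extend to $\M_7$.

\begin{definition}[Twisted model]
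Let $n\geq2$. An \emph{$n$-twisted model} is a model on a frame in $\C$ together with a level $\ell(w)\in\{0,\dots,n\}$ for each world $w$. The levels of related worlds differ by at most one. At levels $1,\dots,n-1$, all atoms have values in $B$. The clause for $K_i$ is changed to
\begin{equation}\label{eq:twist}
\vartheta_w(K_i\alpha)=\inf\{\tau_{wv}\,\pi(\vartheta_v(\alpha)):w\sim_i v\},
\end{equation}
where $\tau_{wv}=\tau$ if $\{\ell(w),\ell(v)\}=\{n-1,n\}$, and $\tau_{wv}$ is the identity otherwise. The other clauses are unchanged, and in an update $(w,e)$ has level $\ell(w)$. A formula is \emph{$n$-valid} if it is designated throughout every $n$-twisted model.
\end{definition}

The class $\C$ is closed under subframes and products. By induction on formulas, all values at levels $1,\dots,n-1$ lie in $B$, and the updates used in evaluating a formula are again $n$-twisted models.

\begin{lemma}\label{lem:local}
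Let $\gamma$ be static, valid over $\C$, and of modal depth at most $d$, where $n>2d$. Then every substitution instance of $\gamma$ is $n$-valid.
\end{lemma}

\begin{proof}
Giving the atoms the values of the substituted formulas produces another $n$-twisted model. So it suffices to treat $\gamma$ itself, at a world $w$. Since $n>2d$, we have $\ell(w)+d\leq n-1$ or $\ell(w)-d\geq1$.

In the first case, delete level $n$. This does not change the value of $\gamma$ at $w$, and $\tau$ no longer occurs in \eqref{eq:twist}. In the second case, delete level $0$, which again does not change that value. Then apply $\tau$ to the values of all static formulas at levels $1,\dots,n-1$. This respects the connectives and designation. Since $\tau$ is an involutive automorphism of $B$ and $\pi$ is the identity on $B$, the new values satisfy \eqref{eq:twist} with every $\tau_{wv}$ removed.

In both cases we have a frame in $\C$ with values $\vartheta_v$ that respect the connectives and satisfy
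\[
\vartheta_v(K_i\beta)=\inf\{\vartheta_{v'}(\beta)\land\sigma\vartheta_{v'}(\beta):v\sim_i v'\}.
\]
Form an ordinary model with worlds $(v,j)$ for $j\in\{0,1\}$. Let $(v,j)\sim_i(v',j')$ iff $v\sim_i v'$, and give $p$ the value $\sigma^j\vartheta_v(p)$ at $(v,j)$. The frame of this model is in $\C$. By induction, each static $\beta$ has value $\sigma^j\vartheta_v(\beta)$ at $(v,j)$. For $K_i$, note that the displayed infimum lies in $B$ and so is fixed by $\sigma$. As $\gamma$ is valid, it is designated at $(w,0)$, and hence at $w$ in the original twisted model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
Let $d$ bound the modal depths in $X$, and put $n=2d+2$. We first show that every derivable formula is $n$-valid. For instances of $X$ this is Lemma~\ref{lem:local}. Reduction pairs have equal values in all $n$-twisted models, by the proof of Lemma~\ref{lem:red} and because $\tau_{wv}\pi(1)=1$. Since $n$-twisted models are closed under updates, equality of values in all of them passes to contexts. This covers Red, the axioms $\lambda\equiv\rho$, and RE. MP preserves $n$-validity. So does Nec, because $\pi$ and $\tau$ fix $\half$ and $1$.

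Let $1$ and $2$ be distinct agents. Put $i_j=1$ for even $j$ and $i_j=2$ for odd $j$. Define
\begin{align*}
s&:=\neg(p\preceq q)\land\neg(q\preceq p)\land\neg(\neg p\preceq(p\lor q)),\\
t&:=\neg s\lor p\lor q,\\
\phi_n&:=\neg s\lor\bigl(t\preceq K_{i_0}K_{i_1}\cdots K_{i_{n-1}}t\bigr).
\end{align*}
The only incomparable pair whose join is not $\half$ is $\{u,u'\}$. So $s$ has value $1$ if $p$ and $q$ take these two values, and value $0$ otherwise. Accordingly $t$ has value $b$ or $1$. In an ordinary model, $K_{i_0}\cdots K_{i_{n-1}}t$ therefore has value at least $b$. Since $t$ has value $b$ wherever $s$ has value $1$, the formula $\phi_n$ is valid.

Now take the worlds $0,\dots,n$ with $\ell(j)=j$. Let $\sim_i$ be the least equivalence relation containing the pairs $(j,j+1)$ with $j<n$ and $i_j=i$. This is an S5 frame, and related worlds are equal or consecutive. Give $(p,q)$ the values $(u,u')$ at $0$ and at $n$, and give atoms the value $1$ in all other cases. This is an $n$-twisted model.

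At world $n$ the value of $t$ is $b$. So at world $n-1$ the value of $K_{i_{n-1}}t$ is at most $\tau\pi(b)=c$. Since $\pi(x)\leq x$, downward induction shows that $K_{i_j}\cdots K_{i_{n-1}}t$ has value at most $c$ at world $j$. At world $0$, the value of $s$ is $1$ and that of $t$ is $b\nleq c$. Thus $\phi_n$ has value $0$ there. It is not $n$-valid, and so it is not derivable.
\end{proof}

In particular, under the hypotheses of the theorem, Name cannot be deleted from $\HH(\M_7,\Lambda)$ when $\Lambda$ is finite. Indeed, Succ is interderivable by Red with a static formula, and the remaining axioms other than Red are substitution instances of finitely many valid static formulas.

\section{Infinitely many truth values}\label{sec:infinite}

Finiteness cannot be dropped from Corollary~\ref{cor:main}. In the standard \L ukasiewicz matrix with $D=\{1\}$, the atom $p$ follows from $\{\neg p\rightarrow p^n:n\geq1\}$ but from no finite subset, as is well known. Decidability does extend, over the three classes of \cite{ovd}.

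Decidability is known for several static real-valued modal logics; see for example \cite{hajek,cmrr}. The argument below tracks the set of possible tuples of values, much as the multidimensional sentences of \cite{bfn} do. It does not require infima to be attained.

\begin{theorem}\label{thm:infinite}
Let $\M=(A,D)$ be a matrix whose first-order theory, in the signature $\Sigma$ with a predicate for $D$, is decidable. Then validity in its update model logic is decidable over each of K, KB4 and S5.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red} we may take a static formula $\alpha$, say of modal depth $d$. Let $\Phi_k$ be the set of its subformulas of modal depth at most $k$. We define sets $V_k$ of maps $\Phi_k\to A$ that respect the connectives. Call such a map $v$ \emph{$i$-reflexive} if $v(K_i\beta)\leq v(\beta)$ for every $K_i\beta$ in its domain.

The set $V_0$ contains all maps on $\Phi_0$ that respect the connectives. For a map $v$ on $\Phi_{k+1}$ that respects the connectives, let $S_i(v)$ consist of the $v'\in V_k$ with $v(K_i\beta)\leq v'(\beta)$ for all $K_i\beta\in\Phi_{k+1}$. For KB4 and S5, require also $v'(K_i\beta)=v(K_i\beta)$ for all $K_i\beta\in\Phi_k$. Put $v$ in $V_{k+1}$ if the following hold for every $i$:
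\begin{enumerate}
\item $v(K_i\beta)=\inf\{v'(\beta):v'\in S_i(v)\}$ for all $K_i\beta\in\Phi_{k+1}$;
\item for S5, $v$ is $i$-reflexive;
\item for KB4, $v$ is $i$-reflexive or $v(K_i\beta)=1$ for all $K_i\beta\in\Phi_{k+1}$.
\end{enumerate}

We claim that $V_d$ consists of exactly the restrictions of the maps $\vartheta_w$ in models over the class. Every restriction to $\Phi_k$ lies in $V_k$, by induction on $k$. Indeed, let $v$ be the restriction of $\vartheta_w$ to $\Phi_{k+1}$. The restrictions at the $i$-successors of $w$ lie in $S_i(v)$; in KB4 and S5 we use that $i$-related worlds have the same $i$-successors. So the infimum in condition 1 is at most $v(K_i\beta)$. It is at least $v(K_i\beta)$ by the definition of $S_i(v)$. Conditions 2 and 3 hold because a world in a KB4 frame is reflexive for $i$ as soon as it has an $i$-successor.

Conversely, given a member of $V_d$, build a tree whose root has this label and rank $d$. A node of rank $k+1$ with label $v$ receives one \emph{$i$-child} of rank $k$ for each label in $S_i(v)$. For K, let $\sim_i$ be the $i$-child relation. For KB4 and S5, call a node an \emph{$i$-head} if it is not itself an $i$-child and its label is $i$-reflexive, and give $i$-children only to $i$-heads. Each $i$-head forms a $\sim_i$-class together with its $i$-children. Nodes outside these classes have no $i$-successors. Labels of rank $0$ are vacuously $i$-reflexive, so for S5 no node lies outside the classes. Atoms are evaluated according to the labels.

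By induction on $\beta$, each node gives $\beta$ the value prescribed by its label, whenever $\beta$ is in the domain of the label. Only $K_i\beta$ needs attention. For K, use condition 1. For KB4 and S5, the value at an $i$-head with label $v$ is $v(\beta)\land\inf\{v'(\beta):v'\in S_i(v)\}$, which equals $v(K_i\beta)$. An $i$-child has the same $i$-successors as its parent, and its label agrees with the parent's on $K_i\beta$. At any other node the value is $1$, as condition 3 prescribes. This proves the claim.

The order and the connectives in $\Sigma^+$ are first-order definable in $\M$. The infimum of a set defined with parameters is definable from the same parameters. So we can compute a first-order definition of each $V_k\subseteq A^{\Phi_k}$. Then $\alpha$ is valid iff $\M$ satisfies the sentence saying that $v(\alpha)\in D$ for all $v\in V_d$.
\end{proof}

The first-order theory of the ordered field of reals is decidable \cite{tarski}. The theorem therefore covers the \L ukasiewicz, G\"odel and product connectives on $[0,1]$, separately or together, with $D=\{1\}$ or $D=[\half,1]$. With \L ukasiewicz negation, the second choice is paraconsistent.

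\section{Conclusion}

For every finite matrix in the sense of Definition~\ref{def:matrix} and every class of frames, we obtained a complete calculus for update models from axioms for the classical modal logic of the class. Compactness and decidability depend only on the class, and not on the matrix. This carries out, for such matrices, the generalization proposed in \cite{ovd}. A congruence connective turned out to be unnecessary for reduction, and insufficient for a calculus of the form used there.

Some questions remain. Theorem~\ref{thm:seven} concerns the rules MP, Nec and RE, and does not exclude other static rules that preserve validity. For infinite matrices we proved decidability but gave no calculus. Finally, all our accessibility relations are two-valued, and it would be interesting to know whether announcements can still provide names when they are many-valued.

\end{document}
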